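# EUCLIDEAN SECTORS FORCED BY SUMS OF CONICAL PROJECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a sum of $n\ge2$ nonzero conical projectors on a finite dimensional normed space is a projector. We prove that the norm is exactly Euclidean on some plane quadrant, unless $n=2$ and the range of the sum is a subspace of odd dimension. Neither the conclusion nor the exception can be improved. For every $n\ge3$ there is such a sum in a space with no Euclidean sector of dimension three. In every odd dimension $\ge3$, and on separable infinite dimensional Hilbert space, there are norms arbitrarily $C^2$-close to the Hilbert norm whose inverse duality mapping is a sum of two conical projectors, although no plane sector is Euclidean. If all subsums of the $n$ projectors are projectors and the dimension is finite, a Euclidean orthant of dimension $\lceil n/2\rceil$ exists, and this number is also best possible.

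## EXPLANATION

The projector on a convex cone in a normed space takes a linear functional to the directions in the cone along which it grows fastest, scaled by the rate of growth. Several cones are called orthogonal when their projectors add up to a projector. For linearly independent halflines this means that the theorem of Pythagoras holds on the orthant they span. One may therefore expect any space containing orthogonal cones to contain a piece of Euclidean space, the larger the more cones there are.

This paper determines how large a piece is guaranteed in finite dimensional spaces. Three or more cones guarantee two dimensions, and no number of cones guarantees three. Two cones that add up to the whole space guarantee two dimensions precisely when the dimension of the space is even. The Euclidean piece is found by a fixed point argument, and the parity comes from the Euler characteristic of a sphere.

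---

Zarantonello [9] introduced projectors on convex sets in reflexive Banach spaces with a view to extending his conical spectral theory [8] beyond Hilbert space. The same mappings are now studied as generalized projections [1]. A recurring contention of [9] is that the decomposition of a projector into a sum of projectors imposes much Hilbert structure on the space, so that a space taken at random should admit little spectral theory. The evidence is the case of halflines, discussed after Theorem 11 of that paper. Our purpose is to find out how far this contention holds for general cones. We are concerned with exact Euclidean structure, since approximately Euclidean subspaces are present in every space of large dimension by Dvoretzky's theorem.

The positive results, for finite dimensional spaces, are in §1 and §2. Theorem 1 gives a Euclidean quadrant between any two of the cones, except for a family of disjoint pairs. It implies that an open dense set of norms admits only trivial decompositions. Theorem 2 gives an orthant of dimension $\lceil n/2\rceil$ when every subfamily is orthogonal. The examples in §3 and §4 mark the limits of Theorem 1.

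In Hilbert space sums of conical projectors are well understood, and all their subsums are projectors; see [8] and Bauschke, Bui and Wang [2, Theorem 5.7]. For other norms we know of no earlier result on the present question beyond the case of halflines. The example in §4 draws on the theory of skew loops and skew branes, that is, submanifolds of codimension two without parallel tangent spaces. Skew loops go back to Segre, and were constructed on asymmetric convex cylinders by Ghomi and Solomon [5]. Tabachnikov and Tyurina [7] constructed skew spheres of every odd dimension, and reproved Lai's theorem that a nonzero Euler characteristic is an obstruction for closed oriented embedded submanifolds. We use their method of construction.

## §1. Euclidean quadrants

Let $X$ be a real reflexive Banach space, $Q(x)=\frac12\|x\|^2$, and $J=\partial Q$ the duality mapping. A *cone* is a closed convex cone with vertex $0$. Its indicator function is $\psi_C$, and $C^\perp\subset X^*$ is the cone of functionals nonpositive on $C$. The projector $P_C$ assigns to $\xi\in X^*$ the set of points minimizing $Q(x)-\langle\xi,x\rangle$ over $C$; thus $P_X=J^{-1}$. Put
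$$h_C(\xi)=\max\{\langle\xi,u\rangle : u\in C,\ \|u\|\le1\}.$$
By [9, Theorems 1 and 7 and their corollaries], $h_C$ is the distance to $C^\perp$, $\frac12h_C^2$ is the conjugate of $Q+\psi_C$, and $P_C=\partial(\frac12h_C^2)$.

Cones $C_1,\dots,C_n$ are *orthogonal*, written $C_1\perp\dots\perp C_n$, if $\sum P_{C_i}=P_C$ for some cone $C$. Write $h_i=h_{C_i}$. By [9, Theorems 11 and 12] this equation is equivalent to each of
$$h_C^2=h_1^2+\dots+h_n^2, \tag{1}$$
$$C=\sum C_i\quad\text{and}\quad\|x\|^2=\min\Big\{\sum\|x_i\|^2 : x=\sum x_i,\ x_i\in C_i\Big\}\quad(x\in C). \tag{2}$$
If $x\in C_i$ and $\xi\in Jx$, then $h_i(\xi)=\|\xi\|\ge h_C(\xi)$. Hence (1) gives
$$JC_i\subset C_k^\perp\qquad(k\ne i). \tag{3}$$

**Definition 1.** A *Euclidean sector* is a finite dimensional cone on which $\|x\|^2$ agrees with a positive definite quadratic form defined on its span. Vectors $u_1,\dots,u_m$ form a *frame* if
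$$\Big\|\sum a_iu_i\Big\|^2=\sum a_i^2\qquad\text{for all }a_i\ge0.$$
In an orthogonal $n$-tuple, a pair of indices $\{i,k\}$ is *skew* if there is no frame $u_i\in C_i$, $u_k\in C_k$.

A frame is linearly independent, for $\sum c_iu_i=0$ makes $\sum(1+tc_i)^2$ constant for small $t$. It therefore generates a Euclidean sector of dimension $m$, which we call a Euclidean orthant, or a quadrant if $m=2$.

**Theorem 1.** *Let $C_1\perp\dots\perp C_n$ be nonzero cones in a finite dimensional normed space $X$.*

(a) *No index belongs to two skew pairs.*

(b) *If $n=2$, or if $X$ is strictly convex, then for every skew pair $\{i,k\}$ the sum $C_i+C_k$ is a linear subspace of odd dimension.*

In preparation for the proof assume that $\{1,2\}$ is skew. Let $Y$ be the span of $C_1\cup C_2$, and let $C'$ be the closure of $C_3+\dots+C_n$, with $C'=\{0\}$ if $n=2$. Let $E\subset Y^*$ be the dual cone of $C'\cap Y$. It is the closure of the set of restrictions to $Y$ of elements of $C'^\perp$. Regard $h_1,h_2$ and $h=(h_1^2+h_2^2)^{1/2}$ as sublinear functions on $Y^*$. From (1), the Hahn–Banach theorem and continuity,
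$$h(\xi)\le\|\xi\|\quad(\xi\in Y^*),\qquad \langle\xi,y\rangle\le h(\xi)\|y\|\quad(\xi\in E,\ y\in C_1+C_2). \tag{4}$$

Skewness excludes the existence of unit vectors $u_i\in C_i$ and functionals $\xi_k\in E$ with
$$h_i(\xi_k)\le\delta_{ik}=\langle\xi_k,u_i\rangle\qquad(i,k=1,2). \tag{5}$$
Indeed, (4) applied to $a_1\xi_1+a_2\xi_2$ would give $\|a_1u_1+a_2u_2\|^2\ge a_1^2+a_2^2$ for $a_i\ge0$, and (2) gives the opposite inequality. Since unit vectors have convergent subsequences, (5) cannot hold even with errors tending to zero along a sequence.

In particular neither $C_1$ nor $C_2$ is a subspace. If one of them were, (3) and the oddness of $J$ would give (5) for any unit vectors $u_i\in C_i$, with $\xi_i$ the restriction of an element of $Ju_i$.

Let $i\in\{1,2\}$, $\xi\in Y^*$, $h_i(\xi)>0$ and $\varepsilon\ge0$. Call $p$ an *$\varepsilon$-pole* of $\xi$ for $C_i$ if
$$p\in E,\qquad\|p\|\le1,\qquad h_{3-i}(p)=0,\qquad h_i\big(\xi/h_i(\xi)-p\big)\le\varepsilon.$$
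If $u_i\in C_i$ is a unit vector with $\langle\xi,u_i\rangle=h_i(\xi)$, the last condition gives
$$\langle p,u_i\rangle\ge1-\varepsilon. \tag{6}$$
A $0$-pole always exists. To obtain one, extend $\xi/h_i(\xi)$ to $X$ and subtract a nearest point of $C_i^\perp$. The difference has norm one and $h_i=1$ there, so by (1) it belongs to $C_k^\perp$ for all $k\ne i$. Its restriction to $Y$ is a $0$-pole.

Put $U_i=\{\xi\in E:h_i(\xi)>0\}$ and $U=U_1\cup U_2$.

**Lemma 1.** *There is $\varepsilon\in(0,\frac12)$ such that, whenever $p_1,p_2$ are $\varepsilon$-poles for $C_1,C_2$ of a point $\xi\in U_1\cap U_2$,*

(i) *$h>\varepsilon$ on the segment $[p_1,p_2]$;*

(ii) *if $h_1(\xi)=h_2(\xi)$, then $\xi\notin[p_1,p_2]$.*

*Proof.* Both assertions persist when $\varepsilon$ decreases, so it suffices to show that neither fails along a sequence $\varepsilon\to0$. Write $s_i=h_i(\xi)$, choose $u_i$ as in (6), and put
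$$\lambda=-\langle p_1,u_2\rangle,\qquad\mu=-\langle p_2,u_1\rangle.$$
These two numbers lie in $[0,1]$.

Suppose that $h(\alpha p_1+\beta p_2)\le\varepsilon$ along the sequence, with $\alpha,\beta\ge0$ and $\alpha+\beta=1$. Evaluation at $u_1$ and $u_2$ gives
$$(1-\varepsilon)\alpha-\mu\beta\le\varepsilon,\qquad(1-\varepsilon)\beta-\lambda\alpha\le\varepsilon.$$
Hence $\alpha,\beta\to\frac12$, $\lambda,\mu\to1$, and $h(p_1+p_2)\to0$. Rescale $\xi$ so that $s_1+s_2=1$, and set
$$\xi_1=\xi+s_2p_1,\qquad\xi_2=\xi+s_1p_2.$$
Then $h_1(\xi_1)\le1$, $\langle\xi_1,u_1\rangle\to1$, $\langle\xi_1,u_2\rangle=s_2(1-\lambda)\to0$, and
$$h_2(\xi_1)\le h_2(\xi-s_2p_2)+s_2h_2(p_1+p_2)\to0.$$
The same holds with the indices exchanged. Thus (5) is satisfied in the limit, which proves (i).

Suppose next that (ii) fails along the sequence. The points $\xi$ are bounded, and $h(\xi)$ stays away from zero by (i). In the limit we obtain $\xi=\alpha p_1+\beta p_2\in U_1\cap U_2$, where the $p_i$ are $0$-poles of $\xi$. Now
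$$0<s_1=\alpha-\mu\beta,\qquad0<s_2=\beta-\lambda\alpha,$$
so $\alpha,\beta>0$ and $\lambda\mu<1$. The functionals
$$\xi_1=\frac{p_1+\lambda p_2}{1-\lambda\mu},\qquad\xi_2=\frac{p_2+\mu p_1}{1-\lambda\mu}$$
belong to $E$ and satisfy $\langle\xi_k,u_i\rangle=\delta_{ik}$. They are positive multiples of $\xi-s_2p_2$ and $\xi-s_1p_1$, whence $h_2(\xi_1)=h_1(\xi_2)=0$. Finally, $\xi_1=p_1+\lambda\xi_2$ and $\xi_2=p_2+\mu\xi_1$ give $h_i(\xi_i)\le1$. This is (5) again. Q.E.D.

We shall use the fixed point index [4, Chapter VII, §§5–6]. Let $W$ be a Euclidean neighborhood retract, such as a relatively open subset of $E$, and let $V\subset W$ be open. A continuous map $F:V\to W$ with compact fixed point set has an integer index. It depends only on the behavior of $F$ near that set, is additive, and is invariant under homotopies whose fixed points stay in a compact subset of $V$. If $V=W$ and $F(W)$ lies in a compact subset of $W$, the index equals the Lefschetz number $\Lambda(F)$.

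*Proof of Theorem 1.* Fix $\varepsilon$ as in Lemma 1. The $\varepsilon$-poles of a point form a convex set, and a $0$-pole of a point is an $\varepsilon$-pole of all nearby points. A partition of unity therefore provides continuous choices of $\varepsilon$-poles $p_i:U_i\to E$. Define on $U$ the continuous map
$$F=\frac{h_1p_1+h_2p_2}{h_1+h_2},$$
a term being omitted where its coefficient vanishes. By Lemma 1(i) and (6), its values lie in the compact set
$$Z=\{\xi\in E:\|\xi\|\le1,\ h(\xi)\ge\varepsilon\}\subset U.$$
We claim that
$$\Lambda(F)=2. \tag{7}$$

By Lemma 1(ii) the fixed points lie in $V_1=\{\xi\in U:h_1>h_2\}$ or in $V_2=\{\xi\in U:h_2>h_1\}$. The homotopy
$$F_t=\frac{h_1p_1+th_2p_2}{h_1+th_2},\qquad0\le t\le1,$$
maps $U_1$ into $Z$ and has no fixed points where $h_1=h_2$. Hence $F$ and $p_1$ have the same index on $V_1$. Since $p_1$ maps $U_1$ into the compact subset $Z\cap\{h_2=0\}$ of $V_1$, this index is the Lefschetz number of $p_1:U_1\to U_1$.

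As $C_1$ is not a subspace, some functional is nonnegative and not identically zero on it. Any $0$-pole $\zeta$ of that functional has the same two properties and belongs to $E$. Then $U_1$ is starshaped about $\zeta$, so the Lefschetz number is $1$. The same argument applies to $V_2$, and (7) follows.

If $C'$ missed the interior of $C_1+C_2$ in $Y$, separation would give a nonzero $\zeta\in E$ nonnegative on $C_1+C_2$. Then $U$ would be starshaped about $\zeta$, contrary to (7). Consequently there are points $z_i$ in the relative interiors of the $C_i$ such that
$$z_1+z_2\in C'. \tag{8}$$
They are nonzero because the $C_i$ are not subspaces.

Consider any $y_i\in C_i$ with $y_1+y_2\in C'$, and any $\eta\in Jy_1$. By (3),
$$\|y_1\|^2\le-\langle\eta,y_2\rangle\le\|y_1\|\,\|y_2\|.$$
Together with the symmetric inequality this gives
$$\|y_1\|=\|y_2\|,\qquad-\eta\in Jy_2. \tag{9}$$

To prove (a), take $\eta\in Jz_1$. By (3) and (9), $\eta$ vanishes on $C'$, is nonpositive on $C_2$, and is nonnegative on $C_1$. Being positive at $z_1$, it is positive on the relative interior of $C_1$. If $\{1,3\}$ were skew too, (8) for that pair would give a point $z_1'+z_3'$ in the closure of $C_2+C_4+\dots+C_n$. At this point $\eta$ would be both positive and nonpositive.

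Under either hypothesis of (b) we have $(C_1+C_2)\cap C'=\{0\}$. This is trivial if $n=2$, while in a strictly convex space (9) forces $y_2=-y_1$. By (8), $0$ is interior to $C_1+C_2$ in $Y$. Hence
$$C_1+C_2=Y,\qquad E=Y^*,\qquad h=\|\cdot\|,\qquad U=Y^*\setminus\{0\}.$$
Suppose $F(\xi)=-t\xi$ with $t\ge0$. By (6) this requires $\xi\in U_1\cap U_2$. Since $\langle p_i,u_1+u_2\rangle\ge-\varepsilon$, we obtain
$$h(F(\xi))=t\,h(\xi)\le t\langle\xi,u_1+u_2\rangle\le\varepsilon,$$
contrary to Lemma 1(i). So $F$ is linearly homotopic to the identity in $U$, and
$$2=\Lambda(F)=1+(-1)^{\dim Y-1}.$$
Thus $\dim Y$ is odd. Q.E.D.

**Corollary 1.** *A finite dimensional space containing $n\ge2$ nonzero orthogonal cones has a Euclidean quadrant, except possibly when $n=2$ and their sum is a subspace of odd dimension.*

Two opposite halflines are orthogonal in every space. Usually there is nothing else.

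**Corollary 2.** *Let $d\ge2$. The norms on $\mathbb R^d$ for which every orthogonal tuple of two or more nonzero cones is a pair of opposite halflines form an open dense set, in the topology of uniform convergence on bounded sets.*

*Proof.* By Corollary 1 and (2), a norm is outside this set exactly when it has either a frame of two vectors, or an orthogonal pair of nonzero cones whose sum is a subspace $Y$ of dimension at least two. Both conditions are closed. For the second, pass to a subsequence along which the subspaces and the unit sections of the cones converge in the Hausdorff metric, and take limits in (1).

It remains to exclude the polyhedral norms, which are dense. They have no frames of two vectors. If one of them had a pair of the second kind, the sum of the squares of the nonnegative convex functions $h_1,h_2$ would equal $1$ on each facet of the unit ball of $Y^*$. Each $h_i$ would then be constant on every facet, hence on the connected unit sphere. But by (3), $h_1$ takes there both the values $0$ and $1$. Q.E.D.

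## §2. Hereditary orthogonality

Call an orthogonal tuple *hereditary* if all its subtuples are orthogonal. This is the property required for spectral measures in [9, §3]. Write $C_I=\sum_{i\in I}C_i$. For a hereditary tuple, $x\in C$ and $\xi\in Jx$,
$$x\in C_I\iff h_i(\xi)=0\ \text{ for all }i\notin I. \tag{10}$$
The direct implication follows as (3) did, and the converse from $x\in P_C\xi=\sum P_{C_i}\xi$. In particular $C_I\cap C_K=C_{I\cap K}$. Also, if $F$ is a face of $C$, the cones $F\cap C_i$ form a hereditary tuple with sum $F$. This follows from (2), since every decomposition of a point of $F$ has its terms in $F$.

The simplex in the next proof is akin to the hollow enclosed by convex sets studied by Lehel and Tóth [6].

**Lemma 2.** *If a hereditary tuple of $n$ nonzero cones in a finite dimensional space has a sum $C$ containing no line, there is a frame $u_1\in C_1,\dots,u_n\in C_n$.*

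*Proof.* Let $n\ge2$. Passing to faces, we may assume that $C$ spans $X$ and that no proper face meets every $C_i\setminus\{0\}$. The boundary of $C$ is then covered by the cones $\widehat C_i=\sum_{k\ne i}C_k$, so that
$$O=C\setminus\bigcup_i\widehat C_i$$
is open. It is not empty. Indeed, if $\xi$ is positive on $C\setminus\{0\}$, then $h_{\widehat C_i}(\xi)<h_C(\xi)$ for every $i$, so a point attaining $h_C(\xi)$ lies in $O$.

Suppose that $\xi_i\in\widehat C_i^\perp$ and that
$$T=\{x:\langle\xi_i,x\rangle>0\text{ for all }i\}$$
meets $O$. Being connected and disjoint from all the $\widehat C_i$, the set $T$ lies in $O$. Since $C$ contains no line, the $\xi_i$ span $X^*$. Such functionals are obtained by separating a point of $O$ from each $\widehat C_i$, and therefore $\dim X\le n$.

On the other hand, any vectors $v_i\in C_i\setminus\{0\}$ are linearly independent, because $C_I\cap C_K=\{0\}$ for disjoint $I,K$ and $C$ contains no line. They thus form a basis, and the set of these bases is connected. A point of $O$ has positive coordinates in one of them. As the basis varies the coordinates stay positive, for at the first zero the point would lie in some $\widehat C_i$. Conversely, a point of $\widehat C_i$ has a zero coordinate in some such basis. So $O$ is the set of points with positive coordinates in all these bases, and is convex.

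We can now choose $\xi_i\in\widehat C_i^\perp$ positive on all of $O$. Then $O=T$, and the $\xi_i$ form a basis of $X^*$. Let $u_i$ be the vectors of the dual basis, normalized to have norm one. A combination $\sum_{k\ne i}a_ku_k$ with all $a_k>0$ belongs to $C$, but neither to $O$ nor to any $\widehat C_k$ with $k\ne i$. Hence it belongs to $\widehat C_i$. By closedness,
$$u_k\in\bigcap_{i\ne k}\widehat C_i=C_k.$$

Finally, let $\sum a_iu_i=\sum x_i$ with $a_i\ge0$ and $x_i\in C_i$. All coordinates of $x_i$ other than the $i$-th are nonpositive. Its $i$-th coordinate $b_i$ therefore satisfies $b_i\ge a_i$. Applying an element of $Ju_i$ to $x_i$ and using (3), we find $\|x_i\|\ge b_i$. By (2) the $u_i$ form a frame. Q.E.D.

**Theorem 2.** *For a hereditary tuple of $n$ nonzero cones in a finite dimensional normed space, there is a frame of $\lceil n/2\rceil$ vectors taken from distinct cones. In general the space has no Euclidean sector of larger dimension.*

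*Proof.* We use induction on $n$, the cases $n\le1$ being trivial. Let $L$ be the largest subspace contained in $C_1+\dots+C_{n-1}$, and let $S$ be the set of $i<n$ with $C_i\cap L\ne\{0\}$. Since $L$ is a face of that sum, the cones $C_i\cap L$, $i\in S$, form a hereditary tuple with sum $L$. They provide a frame in $L$ with at least $|S|/2$ vectors.

If $R=\{1,\dots,n-1\}\setminus S$ is not empty, $C_R$ contains no line, and Lemma 2 provides a frame with $|R|$ vectors. Otherwise put $R=\{n\}$ and take one unit vector in $C_n$. In both cases $|S|/2+|R|\ge n/2$.

The union of the two frames is a frame. To see this, let $y\in L$, $z\in C_R$, $\eta\in Jy$ and $\zeta\in Jz$. By (10), $h_i(\pm\eta)=0$ for $i\notin S$, and $h_i(\zeta)=0$ for $i\notin R$. Hence $\langle\eta,z\rangle=\langle\zeta,y\rangle=0$ and
$$h_C(\eta+\zeta)^2\le\|y\|^2+\|z\|^2=\langle\eta+\zeta,y+z\rangle.$$
This gives $\|y+z\|^2\ge\|y\|^2+\|z\|^2$, and (2) supplies the upper estimate.

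For the last assertion, take $n$ of the coordinate halflines in the Euclidean space of dimension $\lceil n/2\rceil$. Q.E.D.

## §3. Long sums without Euclidean octants

Without heredity the guaranteed dimension does not grow with $n$, even when all initial sums are projectors. From here on $|\cdot|$ denotes a Hilbert norm.

**Theorem 3.** *For every $n\ge3$ and $\varepsilon>0$ there are a norm on $\mathbb R^n$, with $\big|\,\|x\|-|x|\,\big|\le\varepsilon|x|$, and nonzero cones $C_1,\dots,C_n$, such that $P_{C_1}+\dots+P_{C_k}$ is a projector for every $k\le n$, but there is no Euclidean sector of dimension three.*

*Proof.* For $\delta>0$ define nonnegative sublinear functions by
$$N_0=0,\qquad N_k(x)=\big[(N_{k-1}(x)-\delta x_k)_+^2+(x_k)_+^2\big]^{1/2}.$$
Let $(\ell_m)_{m\ge1}$ be dense among the unit vectors of the negative orthant. For $0<\sigma<1$ put
$$M(x)=\big[N_n(x)^2+\sigma^2|x_-|^2\big]^{1/2}+\delta\sum_m2^{-m}\langle\ell_m,x\rangle_+,\qquad\|x\|=\max\{M(x),M(-x)\},$$
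where $x_\pm$ are the coordinatewise positive and negative parts. As $\delta\to0$, the sublinear function $M$ tends to $(|x_+|^2+\sigma^2|x_-|^2)^{1/2}$, uniformly on the unit sphere. Choose $\sigma$ close to $1$ and then $\delta$ small. We obtain a norm satisfying the required estimate and equal to $N_n$ on the positive orthant.

Let $G_k=\mathbb R_+^k\times\{0\}$, and set
$$C_k=\{x\in G_k:N_{k-1}(x)\le\delta x_k\}.$$
The norm equals $N_k$ on $G_k$, and equals $x_k$ on $C_k$. If $x=y+z$ with $y\in G_{k-1}$ and $z\in C_k$, then
$$\|z\|=x_k,\qquad\|y\|\ge(N_{k-1}(x)-\delta x_k)_+.$$
For every $x\in G_k$ equality is attained by taking for the first $k-1$ coordinates of $z$ a suitable fraction of those of $x$. By (2), $P_{G_k}=P_{G_{k-1}}+P_{C_k}$, which proves the assertion about sums.

Let $x$ have coordinates of both signs, and let $v$ be independent of $x$. Some vector of the open negative orthant is orthogonal to $x$ but not to $v$. Hence some $\ell_m$ changes sign on any given segment about $x$ in the direction $v$. On that segment $M$ is a sum of convex functions one of which has a corner, so $M$ has a corner. The same applies to $M(-\,\cdot\,)$, and the norm agrees with one of these two functions on a subsegment. Thus a Euclidean sector of dimension at least two contains no such $x$.

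Suppose then that $N_n^2=q$ on a nonempty open convex conical subset $W\subset G_n$ of a three dimensional subspace $V$, with $q$ a positive definite quadratic form on $V$. Each coordinate is either identically zero or positive on $W$. After shrinking $W$, each function $N_{k-1}-\delta x_k$ is either positive throughout $W$ or nonpositive throughout $W$.

Let $r$ be the largest index for which $N_r$ is linear on $W$; necessarily $r<n$. For $k>r$ we have $N_{k-1}>\delta x_k$ on $W$, since otherwise $N_k=x_k$ would be linear. Hence $N_{r+1}^2$ agrees on $W$ with a sum of two squares of linear forms. This quadratic form has rank two, since $N_{r+1}$ is positive and not linear on $W$. Let $\widetilde N_{r+1}$ be its square root on all of $V$, and continue by
$$\widetilde N_k=\big[(\widetilde N_{k-1}-\delta x_k)^2+x_k^2\big]^{1/2}\qquad(k>r+1).$$

These functions agree with the $N_k$ on $W$. They are positive and real analytic off the line where $\widetilde N_{r+1}$ vanishes. The complement of a line in $V$ is connected, so $\widetilde N_n^2=q$ on that complement. In particular $\widetilde N_n$ is even.

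Some coordinate $x_k$ with $k>r+1$ is positive on $W$, or else $q$ would have rank two. Fix $x\in W$. Starting from $\widetilde N_{r+1}(-x)=\widetilde N_{r+1}(x)$, the formula
$$\widetilde N_k(-x)^2=(\widetilde N_{k-1}(-x)+\delta x_k)^2+x_k^2$$
shows inductively that $\widetilde N_k(-x)\ge\widetilde N_k(x)$, with strict inequality from the first such $k$ on. This contradicts evenness. Q.E.D.

## §4. A sum without Euclidean sectors

**Theorem 4.** *Let $X$ be a real Hilbert space, either of odd dimension at least three, or separable and infinite dimensional. For every $\varepsilon>0$ there are an equivalent norm on $X$ and a cone $C$ such that*

(a) *$Q=\frac12\|\cdot\|^2$ is of class $C^2$ on $X\setminus\{0\}$, and $\|D^2Q-I\|\le\varepsilon$ there;*

(b) *$P_C+P_{-C}=J^{-1}$;*

(c) *there is no Euclidean sector of dimension two.*

Write $X=H\times\mathbb R$, where $H$ is $\mathbb C^d$ or complex $\ell_2$, regarded as a real Hilbert space. Identify $X^*$ with $X$ through the scalar product, and write its elements as $\xi=(\eta,s)$. Let $S$ be the unit sphere of $H$, $\nabla_S$ the gradient on $S$, and $\pi_\nu$ the orthogonal projection on the hyperplane $\nu^\perp$ orthogonal to $\nu\in S$. Throughout, $\delta>0$ is small, and the constants implied by $O(\cdot)$ are independent of $\delta$ and of the points involved. A function is of class $C^{r,1}$ if its $r$-th derivative is locally Lipschitz.

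We first construct a skew sphere in $X$. As in [7, §3.1], we take a graph over a convex hypersurface with an odd perturbation of its support function, and test against the vector field $i\nu$. Since $S$ need not be compact, we need an explicit choice with a pointwise lower bound. Define real functions $g,p,\rho$ on $H$ by
$$g(z)+ip(z)=\tfrac13\sum_jz_j^3,\qquad\rho(z)=\sum_j|z_j|^4.$$
Let $T_\nu$ be the Hessian at $\nu\in S$ of $\widetilde p(z)=p(z)/|z|^2$. It is symmetric, uniformly bounded and odd in $\nu$. It annihilates $\nu$, and its bilinear form on $\nu^\perp$ is $D^2p(\nu)-2p(\nu)\langle\cdot,\cdot\rangle$. Direct differentiation gives, at $\nu$,
$$T_\nu(i\nu)=2\nabla_Sg-2p\,i\nu,\qquad|\nabla_Sg|^2=\rho-9g^2,$$
$$\langle\nabla_Sg,i\nu\rangle=-3p,\qquad\langle\nabla_Sp,i\nu\rangle=3g.$$
By Schwarz's inequality $9(g^2+p^2)\le\rho$ on $S$. Therefore the field $A(\nu)=T_\nu\nabla_Sg+4\nabla_S(gp)$ satisfies
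$$\langle A(\nu),i\nu\rangle=2\rho-6(g^2+p^2)\ge\tfrac43\rho(\nu)>0. \tag{11}$$

On $S$ put
$$y(\nu)=\nu+\delta\nabla\widetilde p(\nu),\qquad\tau=1+\delta g-4\delta^2gp,\qquad b(\nu)=(I+\delta T_\nu)^{-1}\nabla_S\tau(\nu).$$
The field $\nabla_Sg$ is even and $\nabla_S(gp)$ is odd, so
$$b(\nu)-b(-\nu)=-2\delta^2(I-\delta^2T_\nu^2)^{-1}A(\nu).$$
By (11),
$$|b(\nu)-b(-\nu)|\ge\delta^2\rho(\nu). \tag{12}$$

Next we introduce jumps in the third derivative, which will serve to exclude Euclidean sectors. Enumerate as $(\ell_m,r_m)$, $m\ge1$, all pairs formed by a real coordinate functional $\operatorname{Re}z_j$ or $\operatorname{Im}z_j$ and a rational number in $(0,1)$. The function
$$\varphi(z)=\sum_m2^{-m}r_m^2\big(|\ell_m(z)|-r_m\big)_+^3$$
is even and nonnegative, has a Lipschitz second derivative, and satisfies $|\nabla\varphi|\le3\rho$. Our sphere is
$$a(\nu)=2^{-1/2}\big(1+\delta^3\varphi(\nu)\big)\big(y(\nu),\tau(\nu)\big),\qquad\nu\in S.$$
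It is within $O(\delta)$ of $2^{-1/2}(\nu,1)$ in the $C^2$ norm. Let $N(\nu)$ be the orthogonal complement of the range of $Da(\nu)$.

**Lemma 3.** *For small $\delta$, each $N(\nu)$ is a plane containing a vector $e(\nu)=(O(\delta),1)$, and $N(\nu)\ne N(\mu)$ whenever $\langle\nu,\mu\rangle\le0$.*

*Proof.* The condition $\xi=(\eta,s)\in N(\nu)$ reads
$$(1+\delta^3\varphi)(I+\delta T_\nu)\big(\pi_\nu\eta+s\,b(\nu)\big)+\delta^3\langle\xi,(y,\tau)\rangle\nabla_S\varphi=0.$$
This linear equation is an $O(\delta)$ perturbation of $\pi_\nu\eta=0$. It therefore determines $\pi_\nu\eta$ uniquely from the two numbers $\langle\eta,\nu\rangle$ and $s$, and the first assertion follows. It also gives
$$|\pi_\nu\eta+s\,b(\nu)|=O\big(\delta^3\rho(\nu)|\xi|\big). \tag{13}$$

Suppose $N(\nu)=N(\mu)$ and $\langle\nu,\mu\rangle\le0$. By symmetry assume $\rho(\mu)\le\rho(\nu)$, and write $\omega=\delta^3\rho(\nu)$. The plane contains a unit vector $(\eta,0)$. By (13), each of $\nu,\mu$ is within $O(\omega)$ of $\eta$ or $-\eta$. Hence $\mu=-\nu+O(\omega)$ and $\pi_\mu-\pi_\nu=O(\omega)$.

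Applying (13) at both points to $e(\nu)$, we get $b(\nu)-b(\mu)=O(\omega)$. Since $b$ is uniformly Lipschitz, $b(\nu)-b(-\nu)=O(\delta^3\rho(\nu))$. For small $\delta$ this contradicts (12). Q.E.D.

*Proof of Theorem 4.* (a) Consider the support function
$$k(\xi)=\sup_{\nu\in S}\langle\xi,a(\nu)\rangle.$$
It differs by $O(\delta|\xi|)$ from $k_0(\xi)=2^{-1/2}(|\eta|+s)$.

Let $|\eta|=1$ and $|s|<4$. On the cap about $\eta$ parametrized by $(1-|w|^2)^{1/2}\eta+w$, with $w\perp\eta$ and $|w|\le\frac12$, the function $\langle\xi,a(\cdot)\rangle$ is uniformly concave in $w$. Outside the cap it is smaller than at $\eta$. Its supremum is thus attained at a single point $\nu(\xi)=\eta+O(\delta)$, which is its only critical point in the cap.

By the implicit function theorem and homogeneity, $\nu(\xi)$ is of class $C^{1,1}$ on $\Gamma=\{|s|<4|\eta|\}$, and on the unit vectors of $\Gamma$ it is within $O(\delta)$ of $\eta/|\eta|$ together with its derivative. Since
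$$\nabla k(\xi)=a(\nu(\xi)),$$
the function $k$ is of class $C^{2,1}$ on $\Gamma$, and there its first two derivatives at unit vectors are within $O(\delta)$ of those of $k_0$.

Choose a smooth even function $\chi:X\setminus\{0\}\to[0,1]$ depending only on $s^2/|\xi|^2$, equal to $1$ for $|s|\le2|\eta|$ and to $0$ for $|s|\ge3|\eta|$. Define $f(0)=0$ and
$$2f(\xi)=\chi(\xi)\big[k(\xi)^2+k(-\xi)^2\big]+\big(1-\chi(\xi)\big)|\xi|^2\big[1+\delta\varphi(\eta/|\xi|)\big]. \tag{14}$$
This function is even, homogeneous of degree two, and of class $C^{2,1}$ off the origin. Because $k_0(\xi)^2+k_0(-\xi)^2=|\xi|^2$, we have $D^2f=I+O(\delta)$. Hence the conjugate $Q=f^*$ is half the square of an equivalent norm satisfying (a). Moreover $J^{-1}=\nabla f$ is a bi-Lipschitz bijection, and $J$ is of class $C^{1,1}$ off the origin.

(b) Let
$$K=\{\xi:k(-\xi)\le0\},\qquad\Omega=X\setminus(K\cup-K).$$
The set $K$ is a cone, and $k>0$ on $K\setminus\{0\}$. Also $\chi=1$ near every nonzero point of $\overline\Omega$. Define
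$$f_1=f\ \text{ on }K,\qquad f_1=\tfrac12k_+^2\ \text{ off }K.$$
By (14) the two expressions and their gradients agree on $\partial K$, so $f_1$ is of class $C^1$. Every line meets $K$ in an interval, and both expressions are convex; hence $f_1$ is convex. Inspection of $K$, $-K$ and $\Omega$ gives
$$f_1(\xi)+f_1(-\xi)=f(\xi). \tag{15}$$

The set $C=\nabla f(K)$ is closed and invariant under nonnegative scalars. We claim that it is the whole range of $\nabla f_1$. On $-K$ the gradient vanishes, so let $\xi\in\Omega$, $|\eta|=1$, and $\nu=\nu(\xi)$. Follow $\xi_t=\xi+te(\nu)$, $t\ge0$, until its last coordinate equals $2$. These points lie in $N(\nu)$ and their first components change by $O(\delta)$, so $\nu(\xi_t)=\nu$. The function $k(-\xi_t)$ starts positive and ends negative. Where it vanishes, $\xi_t\in K$ and
$$\nabla f(\xi_t)=k(\xi_t)a(\nu),\qquad k(\xi_t)>0.$$
Thus $\nabla f_1(\xi)=k(\xi)a(\nu)\in C$, as claimed.

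The domain of the subdifferential of a proper lower semicontinuous convex function is dense in the domain of the function [3]. So the domain of $f_1^*$ is $C$, which is therefore convex. Since $f_1$ and $f$ agree on $K$ together with their gradients, $f_1^*=Q$ on $C$. Hence $f_1^*=Q+\psi_C$, that is, $f_1=\frac12h_C^2$. Now (15) is equation (1) for $P_C+P_{-C}=P_X$.

(c) For a function $G$ of class $C^{2,1}$, write $\kappa G(z;v)=c$ if
$$G(z+tv)=(\text{a polynomial in }t\text{ of degree}\le3)+c|t|^3+o(|t|^3).$$
By Taylor's formula the line may be replaced by any smooth curve with the same initial point and velocity. Smooth functions have $\kappa=0$, and for smooth $\Phi$,
$$\kappa\,\Phi(G_1,\dots,G_r)=\sum_i\partial_i\Phi\cdot\kappa G_i.$$
By dominated convergence,
$$\kappa\varphi(z;v)=\tfrac12\sum_{m:\,|\ell_m(z)|=r_m}2^{-m}r_m^2|\ell_m(v)|^3\ge0. \tag{16}$$
Consequently a $C^1$ curve $z(t)$ in the closed unit ball of $H$ is constant if $\kappa\varphi(z;\dot z)$ vanishes identically. Otherwise some real coordinate would pass through a nonzero rational value in $(-1,1)$ with nonzero speed.

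An error $O(t^2)$ in the position of a critical point changes the critical value by $O(t^4)$. In computing $k(\xi+t\dot\xi)$ we may therefore replace the maximizer by a smooth curve on $S$ with the same initial point $\nu$ and velocity $\dot\nu$. Likewise, in computing $Q(x+tv)$ as a conjugate we may replace $J(x+tv)$ by its first order approximation. This gives
$$\kappa k(\xi;\dot\xi)=\frac{\delta^3k(\xi)}{1+\delta^3\varphi(\nu)}\,\kappa\varphi(\nu;\dot\nu)\quad(\xi\in\Gamma),\qquad\kappa Q(x;v)=-\kappa f\big(Jx;DJ(x)v\big).$$

Suppose that $Q$ is quadratic on a segment $x+tv$, with $x,v$ independent. Put $\xi(t)=J(x+tv)$. The vectors $\xi,\dot\xi$ are the images of $x+tv$ and $v$ under the invertible operator $DJ(x+tv)$, so they are independent. Write $\zeta=\eta/|\xi|$ and, where $\xi\in\Gamma$, $\nu=\nu(\xi)$ and $\mu=\nu(-\xi)$. From (14), along the whole segment,
$$0=\delta^3\chi\left[\frac{k(\xi)^2\,\kappa\varphi(\nu;\dot\nu)}{1+\delta^3\varphi(\nu)}+\frac{k(-\xi)^2\,\kappa\varphi(\mu;\dot\mu)}{1+\delta^3\varphi(\mu)}\right]+\frac\delta2(1-\chi)|\xi|^2\,\kappa\varphi(\zeta;\dot\zeta),$$
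the bracket being omitted where $\chi=0$. All three terms are nonnegative by (16), so each vanishes.

If $\chi<1$ somewhere, $\zeta$ is constant on an interval. There $s\ne0$, so the direction of $\xi$ is constant, which is impossible. Hence $\chi=1$ throughout.

One of $k(\xi),k(-\xi)$ is nonzero on a subinterval, and by symmetry we take it to be $k(\xi)$. On that subinterval $\nu$ is constant, and $\xi,\dot\xi$ span $N(\nu)$. If $k(-\xi)$ vanished identically there, both $\xi$ and $\dot\xi$ would be orthogonal to $a(\mu)$, whereas
$$\langle e(\nu),a(\mu)\rangle=2^{-1/2}+O(\delta)\ne0.$$
So on a smaller interval $k(-\xi)\ne0$, and $\mu$ is constant as well. Then $\xi,\dot\xi$ span $N(\mu)$ too. Since $\mu=-\nu+O(\delta)$, this contradicts Lemma 3. Q.E.D.

**Corollary.** *Let $d\ge2$. Every $d$-dimensional normed space in which $J^{-1}$ is a sum of two nonzero conical projectors has a Euclidean sector of dimension two if and only if $d$ is even.*

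*Proof.* Combine Theorems 1(b) and 4. Q.E.D.

## §5. Conclusion and comments

For finite dimensional spaces, the largest dimension of a Euclidean sector guaranteed by the presence of $n$ nonzero orthogonal cones is now determined. It is one for $n=2$ and two for every $n\ge3$. It becomes $\lceil n/2\rceil$ when all subtuples are required to be orthogonal.

The two parts of the contention in [9] thus fare differently. Nontrivial decompositions are indeed rare in finite dimensions, by Corollary 2 of Theorem 1. But the exact Euclidean structure they impose may be slight or absent. In the space of Theorem 4, an equation $\|x_1+x_2\|^2=\|x_1\|^2+\|x_2\|^2$ between nonzero vectors never survives all positive rescalings of its terms, although every vector outside $C\cup-C$ has such a decomposition.

Two questions are not settled here. Theorems 1 and 2 use finite dimensionality, and Theorem 4 shows that for two cones this cannot be dispensed with. We do not know whether three infinite dimensional orthogonal cones force a Euclidean quadrant. Also, the norm of Theorem 3 is neither smooth nor strictly convex, and its cones add up to an orthant. We do not know whether such examples exist for every $n$ in strictly convex spaces, or with cones adding up to the whole space.
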